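# Pairwise Consistency without Consistency: Estimating Derivatives of a Regression Surface

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose $y_i=f(t_i)+\varepsilon_i$ is observed at a fixed sequence of points in $Q=[-1,1]^d$. The errors are i.i.d. with mean 0, finite variance, and an a.e. positive density of finite Fisher information. Li (1982) proved that, over a Hilbert space of response functions, a bounded linear functional is consistently estimable as soon as it is so on every two-point subfamily. We show that over $C^m(Q)$, $1\le m\le\infty$, this principle holds for all designs if and only if $d=1$. For $d\ge2$ it fails even for a first partial derivative at a point, and the set of points where that derivative is estimable need not be closed. For $C^1(Q)$ and an arbitrary design we determine both notions exactly. A directional derivative is consistently estimable if and only if its direction lies in the span of the *limiting directions* of the design at the point. It is pairwise consistent if and only if its direction lies in the smallest closed field of subspaces containing these spans.

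*AMS Subject Classification:* Primary 62G08; Secondary 62G20, 46E15.

*Keywords and Phrases:* Baire category, consistent region, limiting direction, nonparametric regression, pairwise consistency, paratingent.

## 1. Introduction.

Before estimators are compared, one should know whether the design admits any consistent estimator. There is an obvious necessary condition: the data must eventually separate any two parameters at which the quantity of interest differs. This is called *pairwise consistency*. Building on the finite dimensional work of Wu (1980), Li (1982) proved that it is also sufficient for bounded linear functionals in a linear model whose parameter space is a Hilbert space. For a response curve in a Sobolev space, he went on to identify the points at which a given derivative is estimable. They form a compact set, described by the "limiting points of degree $k$" of the design.

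Later work has reinforced the view that two-point problems govern linear functionals. On convex parameter sets they determine the minimax risk up to a constant; see Donoho (1994) and Juditsky and Nemirovski (2009). Those results concern worst case risk, and a lower bound on it does not exclude an estimator that is consistent at every parameter. Existence of such estimators is a topological matter, as in Le Cam and Schwartz (1960) and Dembo and Peres (1994) for i.i.d. data. Lev, Peled and Peres (2015) treat the related problem of recovering a signal from an entire noisy sequence.

Li's proof rests on the weak compactness of a Hilbert ball. We ask whether his conclusion survives in the classical smoothness classes, where this compactness is missing. Specifically, let

$$y_i=f(t_i)+\varepsilon_i,\qquad f\in C^m(Q),\quad Q=[-1,1]^d,\quad 1\le m\le\infty, \tag{1.1}$$

where $t_1,t_2,\ldots$ are fixed points of $Q$ and the errors satisfy (2.1) and (2.2) below.

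Section 2 answers the question. For $d=1$, pairwise consistency implies consistency for every design and every continuous linear functional (Theorem 2.2). For each $d\ge2$ and each $m$, there is a design for which a first partial derivative at a point is pairwise consistent but has no consistent estimator (Theorem 2.1). This includes $C^\infty(Q)$, although that space is the intersection of Sobolev spaces in each of which Li's theorem holds. Section 3 discusses the example.

Section 4 finds what replaces Li's criterion in $C^1(Q)$. A unit vector $e$ is a *limiting direction* at $t$ if, for every $\delta>0$, there are disjoint pairs of observations, taken within $\delta$ of $t$, whose chords point within $\delta$ of $e$ and have squared lengths with infinite sum. Theorem 4.1 describes both consistency and pairwise consistency of directional derivatives in these terms. It also represents all consistently estimable functionals. The appendix contains a covering result used there.

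Two deterministic theories are close to this paper. The first is that of weak* sequential closures and regularizable inverses; see Banach (1932), Vinokurov, Gladun and Plichko (1985), and the survey by Ostrovskii (2001). It shows that exact linear measurements can determine a functional without any sequence of stable approximations converging to it. By Davis and Lindenstrauss (1972), suitably chosen measurements do this in every separable Banach space that is not quasi-reflexive. Our Proposition 2.1 is a version with noise of the criterion from that theory, and serves as a tool. It does not by itself say what happens when the measurements must be point evaluations.

The second is Whitney's extension problem. Glaeser (1958) introduced the smallest closed field of subspaces containing the paratingent cones of a set. It is known that forming this field can take several steps (Klartag and Zobin 2007); for higher orders see Bierstone, Milman and Pawłucki (2003) and Fefferman (2006). We borrow this geometry. When every design point is repeated infinitely often, limiting directions are paratingent directions, and Theorem 4.1(ii) is essentially Glaeser's result. To our knowledge, Theorems 2.1 and 2.2 and the characterizations for general noisy designs are new.

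## 2. Main results.

We begin with the linear model $y_i=x_i(\theta)+\varepsilon_i$. Here $\theta$ lies in a real Fréchet space $X$, and $x_1,x_2,\ldots$ and $T$ are continuous linear functionals on $X$. Throughout the paper the errors are i.i.d. and satisfy

$$\mathbb E\varepsilon=0,\qquad 0<\operatorname{Var}\varepsilon=\sigma^2<\infty, \tag{2.1}$$

$$\varepsilon\text{ has an absolutely continuous, a.e. positive density with finite Fisher information.} \tag{2.2}$$

These are Li's conditions with positivity added. Normal errors satisfy them.

An estimator $\hat T_n$ is a measurable function of $y_1,\ldots,y_n$. We call $T$ *consistently estimable on $\Theta$* if some sequence satisfies $\hat T_n\to T(\theta)$ in probability for every $\theta\in\Theta$. If $\Theta$ is not mentioned, it is $X$. We call $T$ *pairwise consistent* if it is consistently estimable on every two-point set.

Write $A\theta=(x_i(\theta))_{i\ge1}$, and let $P_h$ be the law of $(h_i+\varepsilon_i)_{i\ge1}$. Bars over sets of sequences denote closure under coordinatewise convergence. Shepp (1965) proved that under (2.2), $P_h$ and $P_{h'}$ are mutually absolutely continuous whenever $h-h'\in\ell^2$.

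Following Wu and Li, call $\theta$ *bad* if $A\theta\in\ell^2$. If $\theta-\theta'$ is bad, Shepp's theorem shows that limits in probability under $\theta$ and $\theta'$ agree. If it is not bad, least squares along the line through $\theta$ and $\theta'$ is consistent. Hence

$$T\text{ is pairwise consistent}\iff T(\theta)=0\text{ for every bad }\theta. \tag{2.3}$$

All our impossibility results come from the next lemma.

**Lemma 2.1.** *Let $W$ be an open convex neighborhood of 0 and let $\theta_1\in X$. Suppose that $\hat T_n$ is consistent at every point of a set $S$, and that $(\theta_1+2W)\setminus S$ is of the first category. Then for every $\eta>0$ there is a neighborhood $V$ of 0 such that*

$$|T(v)|\le\eta\quad\text{whenever } v\in W\text{ and }Av\in\ell^2+\overline{AV}.$$

*Proof.* For rational $c$ and integer $N$, put

$$H_{c,N}=\{h:\ P_h(|\hat T_n-c|>\eta/2)\le1/2\text{ for all }n\ge N\}.$$

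Translation of a density is continuous in $L^1$, so $H_{c,N}$ is closed under coordinatewise convergence. The closed sets $A^{-1}H_{c,N}$ cover $S$. By Baire's theorem one of them contains $\theta_0+V+V$, for some $\theta_0\in\theta_1+W$ and some neighborhood $V$ of 0.

Let $v\in W$ and $Av=g+u$, with $g\in\overline{AV}$ and $u\in\ell^2$. Since $S$ is dense in $\theta_1+2W$, there are $v_k\to0$ in $V$ with $\theta_0+v+v_k\in S$. The sequence $h=A\theta_0+g+Av_k$ lies in $H_{c,N}$ and differs from $A(\theta_0+v+v_k)$ by an element of $\ell^2$. By Shepp's theorem, $\hat T_n\to T(\theta_0+v+v_k)$ in $P_h$-probability. Therefore $|T(\theta_0+v+v_k)-c|\le\eta/2$. Let $k\to\infty$ and compare with the case $v=0$. □

When $X$ is a Banach space with closed unit ball $B$, define

$$p(\theta)=\inf\{r>0:\ A\theta\in\ell^2+r\,\overline{AB}\}. \tag{2.4}$$

This is a seminorm, and $p\le\|\cdot\|$.

**Proposition 2.1.** *Let $X$ be a separable Banach space. The following statements are equivalent:*

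(i) *$T$ is consistently estimable.*

(ii) *$|T|\le Cp$ for some constant $C$.*

(iii) *Some sequence of linear estimators has mean squared error tending to 0 at every $\theta$.*

*The following statements are also equivalent to one another:*

(i′) *$T$ is consistently estimable on every ball.*

(ii′) *Some sequence of estimators is consistent on a set of the second category.*

(iii′) *$T(\theta_k)\to0$ whenever $\{\theta_k\}$ is bounded and $p(\theta_k)\to0$.*

(iv′) *$T$ is a norm limit of consistently estimable functionals.*

*Proof.* "(i) ⇒ (ii)". Lemma 2.1 with $W=X$ gives $r>0$ such that $|T(v)|\le1$ whenever $p(v)<r$. Now use homogeneity.

"(ii) ⇒ (iii)". Let $\Lambda_n$ be the set of finite sums $\lambda=\sum w_ix_i$ with $\|\lambda\|\le1$ and $\|w\|_2\le1/n$. Fix $\theta$ and put $c=\sup_{\lambda\in\Lambda_n}\lambda(\theta)$. Give $X^*\times\ell^2$ the norm $\max(\|\lambda\|,n\|w\|_2)$. On the subspace of pairs $(\sum w_ix_i,w)$ with $w$ finitely supported, the functional $\sum w_ix_i(\theta)$ has norm $c$. A Hahn–Banach extension gives $\zeta\in X^{**}$ and $u\in\ell^2$ with $\|\zeta\|\le c$ and

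$$x_i(\theta)=\zeta(x_i)+u_i\quad\text{for all }i.$$

By Goldstine's theorem $(\zeta(x_i))_i\in c\,\overline{AB}$, so $p(\theta)\le c$.

Thus $T(\theta)\le\sup_{\lambda\in C\Lambda_n}\lambda(\theta)$ for all $\theta$. By separation, $T$ lies in the weak* closure of the bounded convex set $C\Lambda_n$. Since $X$ is separable, we can choose $\lambda_n\in C\Lambda_n$ converging pointwise to $T$. The corresponding estimator $\sum w_iy_i$ has mean $\lambda_n(\theta)$ and variance at most $C^2\sigma^2/n^2$. Reindex so that each estimator is used only after its observations are available.

"(iii) ⇒ (i)" and "(i′) ⇒ (ii′)" are clear.

"(ii′) ⇒ (iii′)". The functions $\theta\mapsto\mathbb E_\theta\min(1,|\hat T_n-T(\theta)|)$ are continuous, so the set where $\hat T_n$ is consistent is Borel. Being of the second category, it contains some open ball up to a set of the first category. Lemma 2.1 therefore applies with $W$ a ball. Scale $\{\theta_k\}$ into $W$ and let $\eta\to0$.

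"(iii′) ⇒ (iv′)". For each $\eta>0$ there is $C$ with $|T|\le Cp+\eta\|\cdot\|$, since otherwise a sequence of unit vectors would violate (iii′). By Hahn–Banach, $T=T_1+T_2$ with $|T_1|\le Cp$ and $\|T_2\|\le\eta$.

"(iv′) ⇒ (i′)". Write $T=\sum T_k$, where each $T_k$ is consistently estimable and $\sum\|T_k\|<\infty$. On the ball $MB$, truncate the estimator of $T_k$ at $\pm M\|T_k\|$ and sum over $k$. The sum converges in mean to $T(\theta)$ by dominated convergence. □

We now return to (1.1), where $X=C^m(Q)$ and $x_i(f)=f(t_i)$. For finite $\mu$, let $\|f\|_\mu$ be the largest supremum norm of a partial derivative of order at most $\mu$. The topology of $C^\infty(Q)$ is given by all these norms. We abbreviate the point $(s,z,0,\ldots,0)$ to $(s,z)$.

**Theorem 2.1.** *Assume (2.1) and (2.2). Let $d\ge2$ and $1\le m\le\infty$. Let $R\subset(-1/2,1/2)$ be a nonempty nowhere dense $F_\sigma$ set, with closure $K$. There is a design with the following properties over $C^m(Q)$.*

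(i) *$\partial_2f(s,0)$ is consistently estimable if and only if $s\in R$.*

(ii) *$\partial_2f(s,0)$ is pairwise consistent if and only if $s\in K$.*

(iii) *Let $m<\infty$ and $s\in K\setminus R$. Then $\partial_1^{m-1}\partial_2f(s,0)$ is pairwise consistent, but every sequence of estimators of it is inconsistent at all $f$ outside a set of the first category.*

The simplest case is $R=\{1/3,1/4,\ldots\}$ and $s=0$.

*Proof.* **The design.** Write $R=\bigcup_kK_k$ with each $K_k$ compact and nonempty. For $n\ge k\ge1$, choose a finite set outside $K$ whose Hausdorff distance from $K_k$ is less than $1/(4n)$, and give its points the label $k$. Since $K$ is nowhere dense, this can be done with all these finite sets disjoint. List the chosen points as $s_1,s_2,\ldots$, with labels $k_1,k_2,\ldots$. Then $\operatorname{dist}(s_j,K)\to0$, and the points with label $k$ accumulate exactly on $K_k$.

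Put $m_j=m$ if $m<\infty$, and $m_j=k_j$ if $m=\infty$. Choose $\rho_j>0$ so small that the length of

$$I_j=[s_j-\rho_j,\ s_j+(m_j+1)\rho_j]$$

is less than a third of the distance from $s_j$ to $K\cup\{s_l:l\ne j\}$. These intervals are disjoint, lie in $[-1,1]$, and satisfy $\rho_j\le\operatorname{dist}(I_j,K)$. Put $b_j=\rho_j^{m_j}/k_j$. The design consists of the points

$$(s_j,b_j)\quad\text{and}\quad(s_j+l\rho_j,0),\qquad 1\le l\le m_j+1,\quad j\ge1,$$

each repeated infinitely often. A function is bad exactly when it vanishes at all of them.

**Estimation on $R$.** Let $s\in K_k$. Take a subsequence with $k_j=k$ and $s_j\to s$, and write $\mu$ for the common value of $m_j$. Define

$$\lambda_j(f)=b_j^{-1}\Big[f(s_j,b_j)+\sum_{l=1}^{\mu+1}(-1)^l\binom{\mu+1}{l}f(s_j+l\rho_j,0)\Big].$$

The bracket is $f(s_j,b_j)-f(s_j,0)$ plus, up to sign, the difference of order $\mu+1$ of $f(\cdot,0)$ with step $\rho_j$. The latter is the difference of two differences of order $\mu$, each equal to $\rho_j^\mu(\partial_1^\mu f(s,0)+o(1))$. It is therefore $o(\rho_j^\mu)=o(b_j)$. Hence

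$$\lambda_j(f)\to\partial_2f(s,0)\quad\text{for every }f\in C^m(Q). \tag{2.5}$$

Averaging enough replicates gives an unbiased estimator of $\lambda_j(f)$ with variance at most $j^{-2}$. So $\partial_2f(s,0)$ is consistently estimable.

**Pairwise consistency.** If $f$ is bad, (2.5) shows that $\partial_2f(\cdot,0)$ vanishes on $R$, and hence on $K$. If $s\notin K$, some neighborhood of $(s,0)$ contains no design point except possibly $(s,0)$ itself. The second coordinate times a smooth bump in that neighborhood is then bad, with $\partial_2f(s,0)\neq0$. By (2.3), this proves (ii), and also (i) for $s\notin K$.

**Impossibility on $K\setminus R$.** Let $s\in K\setminus R$. Take a smooth $\chi$ supported in $(-1,1)$ and equal to 1 near 0. Every design point lies on the graph of

$$\varphi(x)=\sum_jb_j\,\chi\Big(\frac{x-s_j}{\rho_j}\Big).$$

For $0<r\le1$, consider the following functions on $Q$, which depend only on the first two coordinates:

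$$f_r(x,z)=z\,\chi\Big(\frac{x-s}{r}\Big),\qquad g_r(x,z)=\varphi(x)\,\chi\Big(\frac{x-s}{r}\Big).$$

They agree at every design point, and $\partial_2f_r(s,0)=1$.

Let $J_r$ be the set of $j$ for which $I_j$ meets $[s-r,s+r]$, and put $\kappa_r=\min_{j\in J_r}k_j$. For each $k$, the union of $K_k$ and the intervals with label $k$ is closed and does not contain $s$. Thus $\kappa_r\to\infty$ as $r\to0$. Since $s\in K$, we also have $\rho_j\le r$ for $j\in J_r$.

Take $\mu=m$ if $m<\infty$. If $m=\infty$, fix any finite $\mu$ and take $r$ so small that $\kappa_r\ge\mu$. The terms in the series for $g_r$ are smooth, have disjoint supports, and vanish unless $j\in J_r$. For such $j$, the derivatives of order at most $\mu$ of the $j$th term are bounded by $C_\mu b_j\rho_j^{-\mu}\le C_\mu/k_j$. So the partial sums $g_{r,N}$ satisfy

$$\|g_{r,N}\|_\mu\le C_\mu/\kappa_r, \tag{2.6}$$

and they converge pointwise to $g_r$.

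It follows that, for any neighborhood $V$ of 0 in $C^m(Q)$, we have $Af_r\in\overline{AV}$ when $r$ is small. Lemma 2.1 with $W=X$ and $\eta=1/2$ now excludes a consistent estimator. This completes the proof of (i).

**Proof of (iii).** If $f$ is bad, $\partial_2f(\cdot,0)$ is of class $C^{m-1}$ and has zeros accumulating at $s$. By Taylor's formula its derivatives of order at most $m-1$ vanish at $s$. This gives pairwise consistency.

Next put

$$\tilde f_r(x,z)=(x-s)^{m-1}f_r(x,z)\,\chi(z/r).$$

This function has the form $r^m\Phi((x-s)/r,z/r)$ for a fixed smooth $\Phi$ of compact support, so $\|\tilde f_r\|_m$ is bounded. Also $\partial_1^{m-1}\partial_2\tilde f_r(s,0)=(m-1)!$.

For $j\in J_r$ we have $b_j\le r/\kappa_r$. So when $r$ is small, $\tilde f_r$ agrees with $(x-s)^{m-1}g_r$ at every design point. By (2.6), $p(\tilde f_r)\le C/\kappa_r\to0$. Thus (iii′) of Proposition 2.1 fails, and so does (ii′). □

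No such example exists for a response curve.

**Theorem 2.2.** *Assume (2.1) and (2.2). Let $d=1$ and $1\le m\le\infty$. For every design, every pairwise consistent continuous linear functional on $C^m[-1,1]$ is consistently estimable.*

*Proof.* A continuous functional on $C^\infty$ extends continuously to some $C^m$ with $1\le m<\infty$. So it suffices to prove the following for finite $m$: if $T\in(C^m)^*$ vanishes on all infinitely differentiable bad functions, then $|T(f)|\le C\|T\|$ whenever $p(f)<1$. Proposition 2.1 then applies. Constants $C$ below depend only on $m$.

Let $p(f)<1$. By (2.4) and the Arzelà–Ascoli theorem, there are smooth $g_n$ with $\|g_n\|_m\le1$ converging in $C^{m-1}$ to a function $g$, such that $u=f-g$ satisfies $\sum u(t_i)^2<\infty$. The derivative $g^{(m-1)}$ is 1-Lipschitz. Take smooth $f_n\to f$ in $C^m$ and put $u_n=f_n-g_n$.

Let $k(t)$ be the least $k\in\{0,\ldots,m\}$ such that

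$$\sum_{t_i\in U}(t_i-t)^{2k}<\infty$$

for some neighborhood $U$ of $t$, with $0^0=1$. Let $F$ be the set of $t$ for which there is no such $k$, and put $k(t)=m+1$ on $F$. The set $E=\{t:k(t)\ge1\}$ consists of the subsequential limits of the design. Every accumulation point of $E$ lies in $F$. In particular $F$ is closed.

We have $u^{(j)}(t)=0$ for $j<\min(k(t),m)$. Otherwise the least such $j$ with $u^{(j)}(t)\neq0$ would give $|u(x)|\ge c|x-t|^j$ near $t$, contradicting $\sum u(t_i)^2<\infty$. Likewise $|f^{(m)}|\le1$ on $F$. Otherwise $u^{(m)}$ would be of one sign and bounded away from 0 a.e. near some $t\in F$, giving $|u(x)|\ge c|x-t|^m$.

Choose $r\in(0,1]$ so that $|f^{(m)}|\le2$ within distance $r$ of $F$. On that set $|u^{(j)}|\le3r^{m-j}$ for $j<m$, by integration from the nearest point of $F$. So for large $n$ we have $|u_n^{(j)}|\le4r^{m-j}$ there, for all $j\le m$.

Take a smooth $\chi$ equal to 1 within distance $r/4$ of $F$ and to 0 beyond distance $r/2$, with $|\chi^{(j)}|\le Cr^{-j}$ for $j\le m$. If $F$ is empty, take $\chi=0$. By Leibniz's rule, $\|\chi u_n\|_m\le C$ for large $n$.

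The set $E_0$ of points of $E$ at distance at least $r/4$ from $F$ is finite, and its points are isolated in $E$. At $t\in E_0$, the derivatives of $(1-\chi)u_n$ of order less than $k(t)$ tend to 0. We can therefore find smooth $c_n$, with $\|c_n\|_m\to0$ and support disjoint from $E\setminus E_0$, such that

$$b_n=(1-\chi)u_n-c_n$$

is $O(|x-t|^{k(t)})$ near each $t\in E_0$. The function $b_n$ vanishes near each point of $E\setminus E_0$, and each point outside $E$ has a neighborhood containing only finitely many $t_i$. By compactness, $b_n$ is bad. Hence for large $n$,

$$|T(f)|=|T(f-b_n)|\le\|T\|\big(\|f-u_n\|_m+\|\chi u_n\|_m+\|c_n\|_m\big)\le C\|T\|.\qquad\square$$

## 3. Discussion.

First, Theorem 2.1 is not a failure of identifiability. The estimators based on (2.5) have summable variances, so they converge almost surely. Given $s\in K$, choose a sequence in $R$ tending to $s$ and take a second limit along it. This yields a Borel function of the entire record $(y_1,y_2,\ldots)$ that equals $\partial_2f(s,0)$ almost surely, for every $f$. What cannot be done is to replace the two limits by one.

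By martingale convergence, every prior on $C^m(Q)$ therefore yields estimators of $\partial_2f(s,0)$ that are consistent at almost every $f$. So the lower bound cannot be proved by bounding the Bayes risk of a fixed prior. The contrast between measure and category here recalls Freedman (1965).

Second, Li's Corollary 3.1 says that the consistently estimable functionals form a closed space. This fails for $d\ge2$ and $2\le m<\infty$. Indeed,

$$|\partial_2f(s,0)-\partial_2f(s',0)|\le|s-s'|\,\|f\|_m,$$

so for $s\in K\setminus R$ the functional in Theorem 2.1 is a norm limit of estimable ones. By Proposition 2.1, it can be estimated consistently under any known bound on $\|f\|_m$, however large, although it cannot be estimated without one. For the derivative in part (iii), even a known bound does not help.

Third, Li's Corollary 4.1 says that consistent regions are compact. For finite $m$, what remains true is that they are $F_\sigma$. This is because the set of $t$ such that $|\partial_2f(t)|\le Cp(f)$ for all $f$ is closed for each $C$. Theorem 2.1 shows that no smaller Borel class will do.

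Finally, for $m\ge2$ and $d\ge2$ we do not have a geometric description of the estimable derivatives for a general design. The next section gives one for $m=1$.

## 4. Continuously differentiable surfaces.

Let $X=C^1(Q)$, with $d$ and the design arbitrary. We use the equivalent norm $\|g\|=\max(\sup|g|,\operatorname{Lip}g)$, which is defined for all Lipschitz $g$. By the Arzelà–Ascoli theorem and mollification, (2.4) becomes

$$p(f)=\inf\Big\{\|g\|:\ g\text{ Lipschitz},\ \sum_i(f-g)(t_i)^2<\infty\Big\}. \tag{4.1}$$

The *chord* from $t'$ to $t\neq t'$ is the triple $(t,t',(t-t')/|t-t'|)$. Let $Z$ be the closure of the set of chords in $Q\times Q\times S^{d-1}$. For $f\in X$, define a continuous function on $Z$ by

$$\Delta f(t,t',e)=\int_0^1e\cdot\nabla f\big(t'+\lambda(t-t')\big)\,d\lambda .$$

It equals $(f(t)-f(t'))/|t-t'|$ if $t\neq t'$, and $e\cdot\nabla f(t)$ if $t=t'$.

A pair of indices $(i,j)$ with $t_i\ne t_j$ determines a chord, and we give it the *weight* $|t_i-t_j|^2$. A family of pairs is *disjoint* if no index occurs twice. Let $Z_\infty$ be the set of points of $Z$ every neighborhood of which contains the chords of a disjoint family of infinite total weight. This set is closed.

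Let $E$ again be the set of subsequential limits of the design. If $(t,t',e)\in Z_\infty$, then $t,t'\in E$. Conversely, every chord between distinct points of $E$ lies in $Z_\infty$.

We call $e$ a *limiting direction* at $t$ if $(t,t,e)\in Z_\infty$. This is a multivariate counterpart of Li's limiting point of degree 1. Let $L_t$ be the linear span of the limiting directions at $t$, with $L_t=\{0\}$ if there are none. Among closed subsets of $Q\times\mathbb R^d$ whose fibers are linear subspaces containing the $L_t$, there is a smallest, namely their intersection. Denote its fibers by $G_t$.

The next lemma evaluates the seminorm exactly.

**Lemma 4.1.** *For every $f\in C^1(Q)$,*

$$p(f)=\max\Big\{\sup_E|f|,\ \sup_{Z_\infty}|\Delta f|\Big\}.$$

*Proof.* Denote the right side by $q(f)$. Let $g$ be as in (4.1) and put $u=f-g$. By continuity $u=0$ on $E$, so $\sup_E|f|\le\|g\|$. Suppose $|\Delta f|>\|g\|$ at a point of $Z_\infty$. Then for some $c>0$, every pair with chord near that point satisfies

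$$c^2|t_i-t_j|^2\le\big(u(t_i)-u(t_j)\big)^2\le2u(t_i)^2+2u(t_j)^2.$$

Summing over a disjoint family of infinite weight gives a contradiction. Hence $q\le p$.

Conversely, let $M>q(f)$. The compact set $\{|\Delta f|\ge M\}$ does not meet $Z_\infty$. It is therefore covered by finitely many open sets, in each of which every disjoint family has finite weight. Put

$$\gamma_{ij}=\big(|f(t_i)-f(t_j)|-M|t_i-t_j|\big)_+\le\|f\|\,|t_i-t_j|.$$

If $\gamma_{ij}>0$, the chord of $(i,j)$ lies in that compact set. So $\sum\gamma_{ij}^2<\infty$ over every disjoint family. By the theorem in the appendix, there is a nonnegative $\tau\in\ell^2$ with $\gamma_{ij}\le\tau_i+\tau_j$ for all $i,j$.

Following McShane (1934), define

$$g(t)=\inf_j\{f(t_j)+\tau_j+M|t-t_j|\}.$$

This function is $M$-Lipschitz. The term $j=i$ gives $g(t_i)\le f(t_i)+\tau_i$, and the inequality for $\gamma_{ij}$ gives $g(t_i)\ge f(t_i)-\tau_i$.

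Now truncate $g$ at $\pm M$. Only finitely many $i$ have $|f(t_i)|>M$, and for the others truncation does not increase $|(f-g)(t_i)|$. Hence $p(f)\le M$. □

**Theorem 4.1.** *Assume (2.1) and (2.2). Consider an arbitrary design over $C^1(Q)$, and let $t\in Q$ and $v\in\mathbb R^d$.*

(i) *If $v\in L_t$, then $v\cdot\nabla f(t)$ is consistently estimable. If $v\notin L_t$, every sequence of estimators of it is inconsistent at all $f$ outside a set of the first category.*

(ii) *$v\cdot\nabla f(t)$ is pairwise consistent if and only if $v\in G_t$.*

(iii) *A bounded linear functional $T$ is consistently estimable if and only if*

$$T(f)=\int_Ef\,d\nu_0+\int_{Z_\infty}\Delta f\,d\nu_1$$

*for some finite signed Borel measures $\nu_0$ and $\nu_1$.*

**Corollary 4.1.** *For a given design over $C^1(Q)$, every pairwise consistent directional derivative is consistently estimable if and only if $\{(t,v):v\in L_t\}$ is closed.*

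In the design of Theorem 2.1 with $m=1$, there are two independent limiting directions at $(s,0)$ for each $s\in R$. The angle between them shrinks as the label grows, and at points of $K\setminus R$ only the horizontal direction remains.

*Proof of Theorem 4.1.* (i) Let $e$ be a limiting direction at $t$. Choose a finite disjoint family of total weight at least $n$ whose chords lie within $1/n$ of $(t,t,e)$. With sums over this family, the estimator

$$\frac{\sum|t_i-t_j|\,(y_i-y_j)}{\sum|t_i-t_j|^2}$$

has variance at most $2\sigma^2/n$. Its mean is an average of values of $\Delta f$ near $(t,t,e)$, so it tends to $e\cdot\nabla f(t)$. Linear combinations handle all $v\in L_t$.

Now let $v\notin L_t$. Choose a unit vector $a\perp L_t$ with $a\cdot v\ne0$. Let $\chi$ be smooth, supported in the open unit ball and equal to 1 near 0, with $0\le\chi\le1$. For $0<r\le1$ put

$$f_r(x)=r^2\sin\Big(\frac{a\cdot(x-t)}{r^2}\Big)\,\chi\Big(\frac{x-t}{r}\Big).$$

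Then $\nabla f_r(t)=a$ and $|f_r|\le r^2$. Also $|e\cdot\nabla f_r|\le|a\cdot e|+Cr$ for every unit vector $e$, so $\|f_r\|$ is bounded.

Let $(x,x',e)\in Z_\infty$. Suppose one of $x,x'$ is farther than $2r$ from $t$. Then either both lie outside the support of $f_r$, or $|x-x'|\ge r$. In both cases $|\Delta f_r|\le r$.

If both points are within $2r$ of $t$, then $|\Delta f_r|\le|a\cdot e|+Cr$. The supremum of $|a\cdot e|$ over such triples tends to 0 with $r$, because $Z_\infty$ is compact and $a\perp L_t$.

By Lemma 4.1, $p(f_r)\to0$. Thus (iii′) of Proposition 2.1 fails, and so does (ii′).

(ii) Consider the set of $(x,w)$ such that $w\cdot\nabla f(x)=0$ for all bad $f$. It is closed and its fibers are linear. They contain the $L_x$, since $p(f)=0$ for bad $f$. So they contain the $G_x$, and (2.3) gives the "if" part.

For the converse, let $v\notin G_t$. We need a bad function with nonzero derivative at $t$ in the direction $v$. If $t\notin E$, a function supported near $t$ will do. So let $t\in E$.

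Since the field $G$ is closed, $x\mapsto G_x^\perp$ is lower semicontinuous. By Michael (1956), a lower semicontinuous map from a metric space to the nonempty closed convex subsets of $\mathbb R^d$ has a continuous selection through any point of its graph. Hence there is a continuous field $a(x)\perp G_x$ with $a(t)\cdot v\ne0$.

Chords between points of $E$ lie in the compact set $Z_\infty$, and $a(x)\perp L_x$. Therefore $a(x')\cdot(x-x')=o(|x-x'|)$ uniformly for $x,x'\in E$. This is the hypothesis under which Whitney's (1934) theorem gives $f\in C^1(Q)$ with $f=0$ and $\nabla f=a$ on $E$. By Lemma 4.1, $p(f)=0$. It remains to make $f$ bad without changing its gradient on $E$.

By (4.1) there are $g_k$ with $\|g_k\|\le1/k$ and $\sum_i(f-g_k)(t_i)^2<\infty$. Each $g_k$ vanishes on $E$, so $|g_k|\le\rho/k$, where $\rho=\operatorname{dist}(\cdot,E)$. The terms with $t_i\in E$ are zero, so we can choose $0<r_{k+1}\le r_k/4$ with

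$$\sum_{\rho(t_i)\le r_k}(f-g_k)(t_i)^2\le2^{-k}.$$

The compact shell $S_k=\{r_{k+1}/2\le\rho\le r_k\}$ contains $t_i$ for only finitely many $i$. Mollifying $g_k$ therefore gives a smooth $\tilde g_k$ such that

$$|\nabla\tilde g_k|\le1/k,\qquad|\tilde g_k|\le2\rho/k\ \text{ on }S_k,\qquad\sum_{t_i\in S_k}(f-\tilde g_k)(t_i)^2\le2^{1-k}.$$

Take smooth $\chi_k$ with values in $[0,1]$, equal to 1 where $\rho\le r_k/2$ and to 0 where $\rho\ge r_k$, with $|\nabla\chi_k|\le C/r_k$. Then $\psi_k=\chi_k-\chi_{k+1}$ is nonnegative, is supported in $S_k$, and satisfies $|\nabla\psi_k|\le C/\rho$.

Put $g=\sum\psi_k\tilde g_k$. Only consecutive shells meet, so on $S_k$ we have $|g|\le C\rho/k$ and $|\nabla g|\le C/k$. Hence $g\in C^1(Q)$, with $g=0$ and $\nabla g=0$ on $E$.

The function $u=\chi_1f-g$ has $\nabla u(t)=a(t)$ and vanishes on $E$. Off $E$ it equals $\sum\psi_k(f-\tilde g_k)$. Since $\sum\psi_k\le1$, convexity gives $\sum_iu(t_i)^2\le\sum_k2^{1-k}<\infty$. So $u$ is the required bad function.

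(iii) By Proposition 2.1 and Lemma 4.1, $T$ is consistently estimable exactly when it is bounded by a multiple of the supremum norm of $(f|_E,\Delta f|_{Z_\infty})$. The Hahn–Banach and Riesz theorems, applied on the disjoint union of the compact sets $E$ and $Z_\infty$, turn this into the stated representation. □

## Appendix. A property about disjoint pairs.

The following is a square summable form of the familiar greedy argument that turns a maximal matching into a vertex cover.

**Theorem.** *Let $(\gamma_{ij})_{i,j\ge1}$ be a bounded symmetric array of nonnegative numbers with zero diagonal. Suppose that $\sum\gamma_{ij}^2<\infty$ over every disjoint family of pairs. Then there is a nonnegative $\tau\in\ell^2$ with $\gamma_{ij}\le\tau_i+\tau_j$ for all $i,j$.*

*Proof.* Let $\Gamma>0$ bound the array. Say that $(i,j)$ has level $l\ge0$ if

$$2^{-l-1}\Gamma<\gamma_{ij}\le2^{-l}\Gamma.$$

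For $l=0,1,\ldots$ in turn, select a maximal disjoint family of pairs of level $l$ that uses no index selected earlier. Put $\tau_i=2^{-l}\Gamma$ if $i$ is selected at level $l$, and $\tau_i=0$ if it is never selected.

By maximality, every pair of level $l$ contains an index selected at some level at most $l$. So $\gamma_{ij}\le\tau_i+\tau_j$. The selected pairs together form a disjoint family, and each contributes at most $8\gamma_{ij}^2$ to $\sum\tau_i^2$. Hence $\tau\in\ell^2$. □
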